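# Multiscale subsampling: how many electrodes determine an avalanche distribution, and where to place them

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural recordings reach only a small, fixed subset of a network's units. We determine how large this subset must be, and how it should be arranged, to infer the avalanche-size distribution of the full system without a model of its dynamics. We assume long recordings in which avalanches can be told apart, measure size by the number of active units, and require that no unit is a hot spot of activity. The target is a fixed small error at all sizes at once; for power laws this is a relative error.

For arbitrary avalanches on $M$ units, we prove that order $M/\log M$ electrodes are necessary and sufficient, and that random placement is optimal. For connected avalanches on a square lattice, the optimum drops to order $\sqrt M/\log M$. It is attained by a multiscale array, whereas random placement needs at least order $M/\log^3M$ electrodes and a square window more than $M/4$. On every Cayley graph, the optimum for connected avalanches equals the largest ratio of volume to radius of a ball, up to logarithmic factors. Finally, on the square lattice no array of $M^{1/2-\theta}$ electrodes ($\theta>0$ fixed) can certify a power law with exponent between 1 and 2: a system with such a tail and a system with a polynomially wide gap in its sizes can produce identical recordings.

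## 1 Introduction

Much of what is known about collective neural activity comes from electrodes that stay in place for a whole experiment. The quantities of interest, however, belong to the entire network. A prominent example is the size distribution of neuronal avalanches, whose power-law form is used as evidence for criticality [2]. Subsampling distorts such distributions [3, 4] and can change their apparent exponents [5]. Two questions therefore arise before any data are taken: how many units must be recorded, and which ones?

Levina and Priesemann [1] showed how to undo subsampling for exponential and negative binomial distributions, and approximately for power laws. Their derivation lets every event be detected independently with probability $p$. They recommended spreading electrodes pseudo-randomly over the network rather than packing them into a window, and they left general distributions and correlated sampling open. Later methods exploit a dynamical model [6] or a scaling hypothesis, and the review [7] describes the general problem as unsolved.

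Fixed electrodes differ from independent detection in an essential way. Binomial thinning with a known $p>0$ is injective, so undoing it is only a matter of collecting enough data, although the amount can be very large [8]. A fixed array can give *exactly* the same recordings for different systems.

The closest mathematical results concern a population divided into disjoint species. There, a sample smaller than the population by a logarithmic factor suffices to estimate the species sizes [9–12]. We borrow the principle behind those results, polynomial approximation for upper bounds and moment matching for lower bounds [11, 13]. We also borrow the ideas of estimating components from neighbourhoods of random vertices [14], and of combining dense and sparse sensors, as is done for second-order statistics [15, 16]. These works do not treat overlapping clusters seen through one fixed array, where the geometry of the array is itself the unknown.

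In this paper we solve that design problem: up to constant factors for arbitrary avalanches and for connected avalanches on a sheet, and up to logarithmic factors on every Cayley graph. The recommendation of [1] turns out to be optimal when nothing is known about how activity spreads. For local propagation on a sheet, it uses almost the square of the necessary number of electrodes.

## 2 Results

### 2.1 Fixed subsampling

Let $V$ be a set of $M$ units. An avalanche is a nonempty set $A\subseteq V$ of active units, and its size is $|A|$. A *system* is a finite nonzero measure $\mu$ on such sets, giving the rate at which each occurs. We want to infer
$$\Lambda(s)=\mu\{|A|\ge s\},$$
from which the size distribution follows as $\Lambda(s)/\Lambda(1)$.

An *array* is a set $E\subseteq V$. As in [1], we assume that events can be assigned unambiguously to avalanches. An unlimited *recording* then reveals the rate $\mu\{A\cap E=E'\}$ of every nonempty pattern $E'\subseteq E$. A *design* with $N$ electrodes consists of a possibly random array with $|E|\le N$, chosen without knowledge of the system, and a rule that turns the recording into an estimate $\hat\Lambda$.

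An additive error would hide the tail, so we use a scale-dependent one. Fix $0<\varepsilon\le1/5$ and an integer $m\ge1$, and put
$$\Lambda^*(s)=\int\min(1,|A|/s)^m\,d\mu .$$
We call $\hat\Lambda$ *accurate* if
$$\Lambda\big((1+\varepsilon)s\big)-\varepsilon\Lambda^*(s)\ \le\ \hat\Lambda(s)\ \le\ \Lambda\big(s/(1+\varepsilon)\big)+\varepsilon\Lambda^*(s)\qquad\text{for all } s\ge\tfrac12. \tag{1}$$

Taking $s=1/2$ gives the total rate, including unseen avalanches, with relative error $\varepsilon$. If $\Lambda(s)$ is comparable to $s^{1-\tau}$ up to a cutoff and $m>\tau-1$, then $\Lambda^*$ is comparable to $\Lambda$ on that range. In this case (1) reproduces the double-logarithmic plot up to horizontal and vertical errors $O(\varepsilon)$.

One assumption is unavoidable, because activity confined to a single unit is missed by almost every sparse array. We exclude such hot spots by requiring, for a constant $H\ge2$,
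$$\mu\{v\in A,\ s\le|A|<2s\}\le H\,\frac{s\,\Lambda(s)}{M}\qquad\text{for all } v\in V,\ s\ge1. \tag{H}$$
Every translation-invariant system satisfies (H) with $H=2$, but (H) requires no symmetry.

For a class of systems, let $N^*$ be the smallest $N$ such that some design is accurate with probability at least $1-\varepsilon$ for each system in the class. The probability refers to the placement of the electrodes. Throughout, $M$ is sufficiently large. Constants $c,C>0$ depend on the fixed parameters, but not on $M$ or on the system.

### 2.2 The optimal number of electrodes

Let $V=\mathbb Z_L^d$, so that $M=L^d$, and let $B_r(v)$ be the ball of radius $r$ in the maximum norm. Fix $0\le D<d$ and $0<c_0\le4^{-d}$. We say that avalanches have *dimension at least $D$* if every $A$ that occurs satisfies
$$|A\cap B_r(v)|\ge\min(|A|,\,c_0r^D)\qquad\text{for all } v\in A,\ 1\le r\le L. \tag{D}$$
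For $D=0$ this is no restriction, and the geometry plays no role. Every connected avalanche satisfies (D) with $D=1$.

**Theorem 1.** *For the class of systems satisfying* (H) *and* (D),
$$c\,\frac{L^{d-D}}{\log M}\ \le\ N^*\ \le\ C\,\frac{L^{d-D}}{\log M}.$$
*The lower bound holds already for translation-invariant systems. For $D=0$, the upper bound is attained by a uniformly random array.*

No family of distributions is assumed. In particular, for $D=0$ a vanishing fraction of the units suffices to recover both the head and the tail. Compact avalanches, which satisfy (D) with $D=d$ and hence with every smaller $D$, need only $M^{o(1)}$ electrodes.

The exponent has a simple origin. Counting the units of an avalanche of size $s$ takes an electrode density of about $1/s$. By (D), this density is needed only in a few patches of radius about $s^{1/D}$. The cost of size $s$ is thus about $\min(s^{d/D},M)/s$, which peaks at $s=L^D$.

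The logarithm is more delicate. The optimal array is so sparse that an avalanche of the size being estimated typically activates none of the electrodes assigned to counting it. Its size is extracted from rare multiple activations, by a filter with weights of both signs (Sec. 4.2).

### 2.3 Random, windowed and multiscale arrays

The case closest to planar electrode arrays is that of local propagation on a sheet. It includes every translation-invariant nearest-neighbour dynamics started from one unit, such as the periodic sandpile of [1].

**Theorem 2.** *Consider the systems on $\mathbb Z_L^2$ that satisfy* (H) *and have connected avalanches.*

1. *The optimal number of electrodes satisfies $c\sqrt M/\log M\le N^*\le C\sqrt M/\log M$.*
2. *A uniformly random array needs at least $cM/\log^3M$ electrodes.*
3. *A square window needs more than $M/4$ electrodes.*

*The three lower bounds hold already for translation-invariant systems, even if the observer also knows the recorded activation times and the total avalanche rate.*

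Thus both standard layouts need $M^{1-o(1)}$ electrodes, however their data are analysed. They fail for opposite reasons: a sparse random array cannot resolve small avalanches, and a window cannot resolve large ones. The multiscale array of Sec. 4.3 spends most of its electrodes on sizes near $\sqrt M$.

### 2.4 Beyond lattices

Let $V$ now be the vertex set of a connected graph, with balls taken in the graph distance. Define
$$\mathcal V=\max_{r\ge1}\ \frac1{rM}\sum_{v\in V}|B_r(v)| .$$

**Theorem 3.** *For the systems that satisfy* (H) *and have connected avalanches, $N^*\le C\,\mathcal V\log^7M$ on every connected graph. On every connected Cayley graph, also $N^*\ge c\,\mathcal V/\log^3M$. The constants do not depend on the graph.*

On such homogeneous networks, volume growth alone decides how severe the subsampling problem is. A ring needs polylogarithmically many electrodes, and a three-dimensional lattice needs $M^{2/3+o(1)}$. A Cayley graph of logarithmic diameter needs $M^{1-o(1)}$, so long-range connections can remove the benefit of design.

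### 2.5 Power laws cannot be certified far below the threshold

One might hope that a much smaller array, although inaccurate, still reveals whether the distribution is scale-free. This is not so.

**Theorem 4.** *Fix $1<\tau<2$ and $0<\theta<1/2$. For every design on $\mathbb Z_L^2$ with $N\le M^{1/2-\theta}$, there are two translation-invariant systems with connected avalanches such that:*

1. *the first has $c\,s^{1-\tau}\le\Lambda(s)\le C\,s^{1-\tau}$ for $1\le s\le M/2$;*
2. *the second has no avalanches with $\sqrt M<|A|\le cM^{(1+\theta)/2}$;*
3. *with probability at least $1-2/M$ over the placement, their recordings are identical.*

*Here the constants depend only on $\tau$ and $\theta$.*

The recordings then also agree on every subset of the electrodes. Hence any test based on further subsampling, including a collapse under p-scaling [1], returns the same answer for both systems.

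## 3 Discussion

Our results quantify the part of the subsampling bias that longer recordings cannot remove. They suggest a concrete layout for locally connected tissue: randomly located patches of many widths, with wider patches sampled more sparsely.

The upper bounds do not rely on infinitely long recordings. Our estimates are averages of functions of the recorded pattern that are bounded by $M^2$, and $\Lambda^*(s)\ge M^{-m}\Lambda(1)$ for $s\le M$. By Chebyshev's inequality, polynomially many independent avalanches therefore suffice, with $2\varepsilon$ in place of $\varepsilon$.

Several limitations remain. We have not optimized the constants, and they may be large at experimental system sizes. The logarithmic powers in Theorem 2(2) and Theorem 3 are not claimed to be sharp. Our sizes count active units, so they equal spike counts only when each unit fires at most once per avalanche. We do not treat overlapping avalanches, or electrodes that are repositioned in response to data. Finally, the lower bounds are worst-case statements. A correct dynamical model can permit inference from far fewer units [6], but the conclusion then depends on that model.

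## 4 Methods

### 4.1 Logarithmic bins

Put $\lambda=1+\varepsilon$. The *levels* are the numbers $s=\lambda^i/2\le M$ with $i\in\mathbb N_0$. There are $O(\log M)$ of them. Choose a smooth nondecreasing function $\Theta$ that equals $0$ on $[0,1]$ and $1$ on $[\lambda,\infty)$. Define
$$\phi(y)=\Theta(y)-\Theta(y/\lambda),\qquad f(y)=\phi(y)/y .$$
Both functions are supported in $[1,2]$. The rate of avalanches in bin $s$ is
$$h(s)=\int\phi(|A|/s)\,d\mu=\frac1s\sum_{v\in V}\int\mathbf 1\{v\in A\}\,f(|A|/s)\,d\mu . \tag{2}$$
Given estimates $\hat h(s)$, we set $\hat\Lambda(s_0)=\sum_{s>s_0/\lambda}\hat h(s)$, where the sum runs over levels.

### 4.2 The filter

Set
$$S=L^D,\qquad \eta=\frac{d-D}{2(d+D)},\qquad \gamma=\eta\Big(1-\frac Dd\Big),\qquad \delta=\varepsilon^22^{-m-4}.$$
Choose an integer $q\ge m+2$, with $q\ge2+d/(D\eta)$ if $D>0$. Write $w(y)=\min(y,1/y)^q$.

There is a function $\Phi(x)=\int_0^a\cos(\omega x)\rho(\omega)\,d\omega$, with $a<\infty$ and $C_0=\|\rho\|_1<\infty$, such that
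$$|\Phi(\sqrt y)-f(y)|\le\delta\,w(y)\qquad(y\ge0). \tag{3}$$
Indeed, functions with smooth, compactly supported Fourier transform are dense in the Schwartz space. So a real, even function $\Psi$ of this kind approximates $f(x^2)x^{-2q}$ to within $\delta\min(1,x^{-4q})$. Take $\Phi=x^{2q}\Psi$.

At level $s$, define
$$K=\frac{\gamma\log M}{4a^2},\qquad p=\frac1{Ks},\qquad b(t)=\Phi\big(\sqrt{t/s}\big),\qquad g(j)=\Big(\frac{1-p}{p}\Big)^{j}\Delta^jb(0),$$
where $\Delta$ is the forward difference with step 1. This filter is a band-limited counterpart of the Bessel and Chebyshev constructions of [10, 11].

### 4.3 The multiscale array

Let $J_0\ge2$ be a large constant, fixed in Sec. 5.4. If $D>0$, put
$$J=J_0(S/s)^\eta,\qquad R=(Js/c_0)^{1/D}.$$
Call the level *local* if $D>0$ and $R<L$, and set $n=\lceil J\rceil$. Local levels have $s<S$, $J\ge J_0$ and $R\ge1$. All other levels are *global*. For them, set $R=L$ and $n=\lceil\sqrt{s/S}\,\rceil$.

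Each level receives $n$ independent patches. A patch has:

- a uniformly random centre $o$;
- $Q=\lceil p|B_R|\rceil$ *root* electrodes $v_1,\dots,v_Q$, independent and uniform in $B_R(o)$;
- an independent set $\Pi$ of *probe* electrodes, containing each unit of $B_{2R}(o)$ independently with probability $p$.

If $D>0$, we add one independent *veto* set $\Pi_0$, containing each unit of $V$ independently with probability $p_0=1/(S\log^2M)$. Put $\chi(A)=\mathbf 1\{A\cap\Pi_0=\emptyset\}$ at local levels, and $\chi=1$ at global levels.

The estimate $\hat h(s)$ is the average over the $n$ patches of
$$\frac{M}{sQ}\sum_{i=1}^Q\int\mathbf 1\{v_i\in A\}\,\chi(A)\,g\big(|A\cap B_R(v_i)\cap\Pi|\big)\,d\mu . \tag{4}$$
The integrand depends only on the recorded pattern and vanishes on the empty pattern. Thus (4) can be computed from the recording.

### 4.4 The counting array

On a general graph, each level receives $\lceil\log^3M\rceil$ independent uniform roots. Each root $v$ has its own probe set $\Pi$, containing each unit of $B_{4s}(v)$ independently with probability $p=\min(1,\log^3M/s)$. The estimate $\hat h(s)$ is the average over the roots of
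$$\frac Ms\int\mathbf 1\{v\in A\}\,f\Big(\frac{|A\cap\Pi|}{ps}\Big)\,d\mu . \tag{5}$$

## 5 Supplementary Information

We prove the upper bounds in Secs. 5.1–5.5 and the lower bounds in Secs. 5.6–5.8. A quantity is *negligible* if it is uniformly smaller than every negative power of $M$. We repeatedly use that $\Lambda^*$ is nonincreasing, and that
$$\Lambda(u)\le\max(1,s/u)^m\,\Lambda^*(s). \tag{6}$$

### 5.1 From bins to the distribution

**Lemma 1.** *Suppose $\hat h(s)=\bar h(s)+e(s)$ at every level, where $\bar h$ is deterministic and, with $y=|A|/s$,*
$$|\bar h(s)-h(s)|\le2\delta\int y\,w(y)\,d\mu,\qquad \sum_s\frac{\mathbb E|e(s)|}{\Lambda^*(s)}\le\varepsilon^22^{-m-2}.$$
*Then $\hat\Lambda$ is accurate with probability at least $1-\varepsilon/2$.*

*Proof.* Given $s_0\ge1/2$, let $s'$ be the number of the form $\lambda^i/2$ in $(s_0/\lambda,s_0]$. If $s'>M$, then $\hat\Lambda(s_0)=\Lambda(s_0)=0$ and (1) holds. Otherwise, telescoping gives
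$$\sum_{s\ge s'}h(s)=\int\Theta(|A|/s')\,d\mu\ \in\ \big[\Lambda(\lambda s_0),\,\Lambda(s_0/\lambda)\big].$$
Summing geometric series,
$$\sum_{i\ge0}y\lambda^{-i}\,w(y\lambda^{-i})\le\frac4\varepsilon\min(1,y)^m .$$
Since $\Lambda^*(s')\le2^m\Lambda^*(s_0)$, the deterministic errors total at most $(8\delta/\varepsilon)2^m\Lambda^*(s_0)=\frac\varepsilon2\Lambda^*(s_0)$.

By Markov's inequality, $\sum_s|e(s)|/\Lambda^*(s)\le\varepsilon2^{-m-1}$ with probability at least $1-\varepsilon/2$. On this event the random errors total at most $\frac\varepsilon2\Lambda^*(s_0)$, for all $s_0$ at once. ∎

Our arrays have a random number of electrodes. We discard a placement if this number exceeds $2/\varepsilon$ times its mean, which has probability at most $\varepsilon/2$. It therefore suffices to bound the mean.

### 5.2 Properties of the filter

**Lemma 2.** *Let $t\ge1$ be an integer, $y=t/s$ and $Z\sim\mathrm{Bin}(t,p)$. Put $F(t)=\mathbb E\,g(Z)$.*

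*(a) $|F(t)-f(y)|\le2\delta w(y)$, and hence $|F(t)|\le Cw(y)$.*

*(b) $|g(j)|\le g_{\max}:=C_0M^{\gamma/4}$ for all $j$.*

*(c) $\mathbb E|g(Z)|\le Cy^q$ for $y\le1$, and $\mathbb E|g(Z)|$ is negligible for $y\ge\log^3M$.*

*Proof.* Newton's formula gives
$$F(t)=(1-p)^t\sum_j\binom tj\Delta^jb(0)=(1-p)^tb(t).$$
By (3), $|F(t)-f(y)|\le\delta w(y)+(y/K)f(y)$. Since $f$ is supported in $[1,2]$ and $K\to\infty$, (a) follows.

For $j\ge1$, let $U$ have density proportional to $(1-u^2)^{j-1}$ on $[-1,1]$. Comparing power series gives Poisson's formula
$$\frac{d^j}{dx^j}\cos\sqrt x=(-1)^j\frac{j!}{(2j)!}\,\mathbb E\cos(U\sqrt x)\qquad(x\ge0).$$
The difference $\Delta^jb(0)$ is an average of $b^{(j)}$ over $[0,j]$. Therefore, for all $j\ge0$,
$$|\Delta^jb(0)|\le C_0\Big(\frac{a^2}{s}\Big)^j\frac{j!}{(2j)!}. \tag{7}$$
It follows that $|g(j)|\le C_0(a^2K)^j/j!\le C_0e^{a^2K}$, which is (b).

Next, (7) gives
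$$\mathbb E|g(Z)|=(1-p)^t\sum_j\binom tj|\Delta^jb(0)|\le C_0e^{-y/K}\cosh(a\sqrt y).$$
This is negligible for $y\ge\log^3M$. For $y\le1$, the terms with $j\ge q$ total at most $C_0\cosh(a)\,y^q$. For $j<q$, (3) gives $|b(i)|\le C(i/s)^q$, so $|\Delta^jb(0)|\le Cs^{-q}$, while $\binom tj\le t^q$. This proves (c). ∎

### 5.3 The number of electrodes

At every level,
$$np|B_R|\ge M^\gamma/K. \tag{8}$$
Indeed, at a local level $Js\ge S^\eta$, so
$$p|B_R|\ge pR^d\ge(Js)^{d/D-1}/K\ge M^\gamma/K.$$
At a global level, $npM\ge M/(K\sqrt{sS})\ge(M/S)^{1/2}/K\ge M^\gamma/K$.

A local level uses on average at most
$$CJpR^d\le C\,\frac{M}{SK}\,J^{1+d/D}\Big(\frac sS\Big)^{d/D-1}=C\,J_0^{1+d/D}\,\frac{M}{SK}\Big(\frac sS\Big)^{(d/D-1)/2}$$
electrodes, by the choice of $\eta$. These bounds form a geometric series over $s<S$.

A global level has $s\ge cS$ and uses on average at most $(1+\sqrt{s/S})(2M/(Ks)+1)$ electrodes. The sum over global levels is at most $CM/(SK)$. The veto set adds $M/(S\log^2M)$. The total is at most $CL^{d-D}/\log M$.

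For $D=0$ all levels are global, so the construction is invariant under every permutation of the units. After padding with unused random electrodes, the array is a uniformly random set of fixed size.

### 5.4 Accuracy of the multiscale array

Fix a level $s$, and abbreviate $\Lambda^*=\Lambda^*(s)$, $y=|A|/s$ and $t_v=|A\cap B_R(v)|$. The constants in this section do not depend on $J_0$. For $v\in A$,
$$t_v=|A|\ \text{ at global levels},\qquad t_v\ge\min(|A|,Js)\ \text{ at local levels}, \tag{9}$$
the latter by (D).

Let $\Xi=\exp(\sqrt{\log M})$. It exceeds every power of $\log M$ and is $M^{o(1)}$. Call $A$ *central* if $1/\Xi\le y\le\Xi$. Split $\hat h=\hat h_1+\hat h_2$ by restricting the integral in (4) to central and non-central avalanches, respectively.

**Step 1: non-central avalanches.** Each root is uniform on $V$. Given the centre and the root $v$, the count in (4) is $\mathrm{Bin}(t_v,p)$ and is independent of $\Pi_0$. Hence
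$$\mathbb E|\hat h_2|\le\frac1s\int_{\text{non-central}}\sum_{v\in A}\mathbb E\chi(A)\ \mathbb E\big|g(\mathrm{Bin}(t_v,p))\big|\,d\mu .$$
By Lemma 2(c), avalanches with $y<1/\Xi$ contribute at most $C\int_{y<1/\Xi}y^{q+1}d\mu\le C\Lambda^*/\Xi$.

For $y>\Xi$, each summand is negligible. At a global level, or at a local level with $J\ge\log^3M$, this follows from (9) and Lemma 2(c). At the remaining levels $S/s\le(\log M)^{3/\eta}$, so $p_0|A|\ge\log^2M$. Then $\mathbb E\chi(A)$ is negligible, and Lemma 2(b) applies. Since $|A|/s\le2M$ and $\Lambda(s)\le\Lambda^*$, we obtain
$$\mathbb E|\hat h_2|\le C\Lambda^*/\Xi. \tag{10}$$

**Step 2: fluctuations of roots and probes.** Summing (H) over octaves and using (6) gives, for every unit $x$,
$$\mu\{x\in A,\ A\text{ central}\}\le C\,\Xi^{m+1}s\Lambda^*/M. \tag{11}$$
Condition on the centres and on $\Pi_0$, and consider the central part of (4) for one patch.

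Given $\Pi$, it is an average of $Q$ independent terms. By (11), each is bounded by $Cg_{\max}\Xi^{m+1}\Lambda^*$. The roots therefore contribute a variance of at most $C(g_{\max}\Xi^{m+1}\Lambda^*)^2/Q$.

Its mean given $\Pi$ is
$$Y=\frac{M}{s|B_R|}\sum_{v\in B_R(o)}\int_{\text{central}}\mathbf 1\{v\in A\}\,\chi(A)\,g\big(|A\cap B_R(v)\cap\Pi|\big)\,d\mu .$$
Adding or removing a probe at $x$ affects only avalanches that contain $x$. For each of them, it changes at most $s\Xi$ terms, each by at most $2g_{\max}$. By (11), $Y$ changes by at most $Cg_{\max}\Xi^{m+2}s\Lambda^*/|B_R|$.

The Efron–Stein inequality [17] states that a function of independent Bernoulli($p$) variables, which changes by at most $c_x$ with the variable $x$, has variance at most $p\sum_xc_x^2$. Using $|B_{2R}|\le C|B_R|$ and $ps\le1$, we get
$$\operatorname{Var}Y\le\frac{C(g_{\max}\Xi^{m+2}\Lambda^*)^2}{p|B_R|}.$$
The $n$ patches are conditionally independent. By (8) and Lemma 2(b), the conditional variance of $\hat h_1$ is thus at most $M^{-\gamma/2+o(1)}(\Lambda^*)^2$. So $\hat h_1$ differs from its conditional mean by at most $\Lambda^*/\Xi$ in $L^1$.

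**Step 3: finite patches and the veto.** That conditional mean is the average, over the centres $o$ and over $v\in B_R(o)$, of
$$\tilde\psi(v)=\frac Ms\int_{\text{central}}\mathbf 1\{v\in A\}\,\chi(A)\,F(t_v)\,d\mu .$$
We compare it with
$$\psi(v)=\frac Ms\int_{\text{central}}\mathbf 1\{v\in A\}\,F(|A|)\,d\mu .$$
At global levels the two agree. At local levels, replacing $\tilde\psi$ by $\psi$ costs at most
$$\frac1s\int\sum_{v\in A}\Big(|F(t_v)-F(|A|)|+p_0|A|\,|F(|A|)|\Big)\,d\mu \tag{12}$$
in $L^1$. The second term contributes at most $Cp_0s\int y^2w(y)\,d\mu\le Cp_0s\Lambda^*$.

The first term vanishes unless $t_v\ne|A|$, in which case $|A|>t_v\ge Js$ by (9). For such an avalanche, $|A|\,|F(|A|)|\le CsJ^{1-q}$.

To bound the sum of $|F(t_v)|$, tile the torus by at most $(2L/R)^d$ cells of diameter at most $R$. If a cell contains $u$ units of $A$, then each of them has $t_v\ge u$. Those with $t_v\ge Js$ therefore contribute at most
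$$Cu\Big(\frac{s}{\max(u,Js)}\Big)^q\le CsJ^{1-q}.$$
Moreover, $(L/R)^d\le(S/s)^{d/D}\le J^{d/(D\eta)}\le J^{q-2}$. The first term of (12) thus contributes at most $C\Lambda(s)/J$. Altogether, (12) is at most $C(1/J+p_0s)\Lambda^*$.

**Step 4: fluctuations of the centres.** Put $y_i=2^i/s$. By (H), (6) and Lemma 2(a),
$$|\psi(v)|\le C\Lambda^*\sum_{i\ge0}y_i\,w(y_i)\max(1,1/y_i)^m\le C\Lambda^* .$$
The averages of $\psi$ over the $n$ patches are independent, and their common mean is
$$\bar h(s)=\int_{\text{central}}y\,F(|A|)\,d\mu .$$
At a local level, their average therefore differs from $\bar h(s)$ by at most $C\Lambda^*/\sqrt J$ in $L^1$. At a global level it equals $\bar h(s)$.

**Conclusion.** Since $f$ vanishes on non-central avalanches, Lemma 2(a) gives the first hypothesis of Lemma 1. For $e=\hat h-\bar h$, Steps 1–4 give
$$\sum_s\frac{\mathbb E|e(s)|}{\Lambda^*(s)}\le\frac{C\log M}{\Xi}+C\sum_{s\text{ local}}\big(J^{-1/2}+p_0s\big)\le CJ_0^{-1/2}+o(1).$$
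A sufficiently large constant $J_0$ gives the second hypothesis. Together with Sec. 5.3, this proves the upper bound of Theorem 1.

A connected set that contains $v$ and leaves $B_r(v)$ has at least $r$ units in that ball. So the case $d=2$, $D=1$ gives the upper bound of Theorem 2(1). ∎

### 5.5 Accuracy of the counting array

A root and its probes cost on average at most $1+4ps\mathcal V\le C\mathcal V\log^3M$ electrodes. The whole array therefore costs at most $C\mathcal V\log^7M$.

For $v\in A$, let $t_v=|A\cap B_{4s}(v)|$. By connectedness, either $t_v=|A|$ or $t_v\ge4s$. We compare $f(|A\cap\Pi|/(ps))$ with $f(|A|/s)$.

- If $t_v\le s/2$ or $t_v\ge4s$, then $f(|A|/s)=0$. By Chernoff's bound, $f(|A\cap\Pi|/(ps))=0$ except with negligible probability.
- Otherwise $t_v=|A|\in(s/2,4s)$. Since $f$ is Lipschitz, the mean absolute difference is at most $C(\log M)^{-3/2}$. It is zero if $p=1$.

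Use (6) and $\Lambda^*(s)\ge M^{-m}\Lambda(1)$. These show that replacing (5) by $\frac Ms\int\mathbf 1\{v\in A\}f(|A|/s)\,d\mu$ costs at most $C(\log M)^{-3/2}\Lambda^*(s)$ in $L^1$.

The latter quantity has mean $h(s)$ by (2), and it is bounded by $C\Lambda^*(s)$ by (H). Averaging over the roots leaves another error of at most $C(\log M)^{-3/2}\Lambda^*(s)$. The relative errors sum to $o(1)$ over the levels, so Lemma 1 applies with $\bar h=h$. This proves the upper bound of Theorem 3. ∎

### 5.6 Systems with identical recordings

Let $V$ be a finite group, with translations written as left multiplication. Choose a nonempty *base* $\Gamma_0\subseteq V$ and *pieces* $\Gamma_1,\dots,\Gamma_n\subseteq V$. For a finite measure $\alpha$ on $\{0,\dots,n\}$, define a system $\mu_\alpha$ as follows. Draw $j$ from $\alpha$, a uniform $j$-element subset $I\subseteq\{1,\dots,n\}$, and a uniform $x\in V$. Set
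$$A=x\Big(\Gamma_0\cup\bigcup_{i\in I}\Gamma_i\Big).$$
This system is translation invariant, so it satisfies (H). Call an array *$k$-blind* if, for every $x$, it meets at most $k$ of the sets $x\Gamma_1,\dots,x\Gamma_n$.

**Lemma 3.** *If $\alpha$ and $\beta$ have the same moments of orders $0,\dots,k$, then $\mu_\alpha$ and $\mu_\beta$ have the same total rate and the same recording on every $k$-blind array.*

*Proof.* Given $x$, the recorded pattern is a function of $I\cap T$, where $T$ indexes the pieces that meet the array. By inclusion–exclusion, the law of $I\cap T$ is determined by the rates of the events $T'\subseteq I$ for $T'\subseteq T$. These rates equal
$$\int\binom j{|T'|}\Big/\binom n{|T'|}\,d\alpha(j),$$
and they involve only moments of order at most $k$. ∎

The same proof covers activation times, provided each unit of $\Gamma_0\cup\dots\cup\Gamma_n$ is assigned a time that does not depend on $I$.

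The next lemma is a variant of Špalek's dual polynomial [18].

**Lemma 4.** *For every $k\ge1$ there are probability measures $\alpha,\beta$ on $\{0,\dots,4k^2\}$ with the same moments up to order $k$, such that $\alpha(0)\ge1/2$ and $\beta(0)=0$.*

*Proof.* Take the nodes $z_0=1$ and $z_i=4i^2$ for $1\le i\le k$. Lagrange interpolation gives $P(0)=\sum_i\ell_iP(z_i)$ for every polynomial $P$ of degree at most $k$. Here $\ell_0>0$, and for $i\ge1$,
$$|\ell_i|=\frac1{4i^2-1}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac2{4i^2-1}.$$
Thus $\sum_{i\ge1}|\ell_i|\le1$. The measures $\delta_0+\sum_i\ell_i^-\delta_{z_i}$ and $\sum_i\ell_i^+\delta_{z_i}$ have equal moments up to order $k$, and their common mass is at most 2. Normalize them. ∎

Suppose now that
$$|\Gamma_0|=u,\qquad|\Gamma_0\cup\Gamma_i|\ge1.9\,u\quad(1\le i\le n), \tag{13}$$
and that $\alpha,\beta$ are probability measures with $\alpha(0)\ge1/2$ and $\beta(0)=0$. At $s=1.4u$, accuracy requires $\hat\Lambda(s)\le\frac12+\varepsilon\le0.7$ for $\mu_\alpha$, and $\hat\Lambda(s)\ge1-\varepsilon\ge0.8$ for $\mu_\beta$. Hence, if the two recordings agree with probability greater than $2/5$, the design fails with probability greater than $\varepsilon$ on one of the two systems.

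### 5.7 Lower bounds on the number of electrodes

Take $k=\lceil2\log_2M\rceil$, $n=4k^2$ and the measures of Lemma 4. Suppose that the pieces are drawn independently, and that each contains any given unit with probability at most $\pi$. Suppose also that
$$N\pi\le\frac1{8ek}. \tag{14}$$
For a fixed array and a fixed $x$, the probability that at least $k$ translated pieces meet the array is at most
$$\binom nk(N\pi)^k\le(4ekN\pi)^k\le2^{-k}\le M^{-2}.$$
A union bound over $x$ shows that the array is $k$-blind with probability at least $1-1/M$.

Now average over the design. There is a fixed choice of pieces for which the design's array is $k$-blind with probability at least $1-1/M$. By Sec. 5.6, the design fails if (13) holds. It remains to construct suitable pieces.

**Theorem 1.** Let $l_0=\lfloor\log_2L\rfloor$. Let $\mathcal C$ consist of the integers in $[0,2^{l_0})$ whose $i$-th binary digit vanishes unless $\lfloor(i+1)D/d\rfloor>\lfloor iD/d\rfloor$. Put $\Gamma=\mathcal C^d$, so that $|\Gamma|\le L^D$.

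Let $v\in\Gamma$, $1\le r\le L$ and $l=\lfloor\log_2r\rfloor$. Varying the lowest $l$ digits gives
$$|\Gamma\cap B_r(v)|\ge2^{d\lfloor lD/d\rfloor}\ge4^{-d}r^D .$$
So every union of translates of $\Gamma$ satisfies (D).

All elements of $\mathcal C$ are even, so $\Gamma$ and $\Gamma+e_1$ are disjoint. Take $\Gamma_0=\Gamma$, and let the pieces be independent uniform translates of $\Gamma\cup(\Gamma+e_1)$. Then (13) holds and $\pi\le2L^{D-d}$. Condition (14) holds whenever $N\le cL^{d-D}/\log M$. ∎

**Theorem 2(1).** Let $\Gamma_0$ be a row, and let the pieces be independent uniform columns. All avalanches are connected, $|\Gamma_0\cup\Gamma_i|=2L-1$, and $\pi=1/L$. Condition (14) holds whenever $N\le cL/\log M$. ∎

**Theorem 2(2).** Let $\Gamma_0$ be a horizontal segment of $n$ units, and let $\Gamma_i$ be the vertical segment of $n$ units directly above its $i$-th unit. Then (13) holds, and the pieces occupy $n^2$ units.

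A uniformly random array has at least $k$ electrodes in a given translate of these units with probability at most
$$\binom{n^2}k\Big(\frac NM\Big)^k\le\Big(\frac{16ek^3N}{M}\Big)^k .$$
For $N\le M/(32ek^3)$ this is at most $M^{-2}$. The array is then $k$-blind with probability at least $1-1/M$. ∎

**Theorem 2(3).** Let $\Gamma_0$ be a row, and take as pieces two columns at distance $\lfloor L/2\rfloor$. Every square window of side at most $L/2$ is 1-blind. Apply Sec. 5.6 with $\alpha=\frac12(\delta_0+\delta_2)$ and $\beta=\delta_1$. ∎

In these three constructions, let activity run at unit speed from a fixed seed along the base, and from there along the selected pieces. The activation times do not depend on $I$, so the timed recordings also agree.

**Theorem 3.** Choose an integer $r\ge1$ with $\mathcal V=|B_r|/r$, and put $u=nr+1$. If $2u>M$, then $\mathcal V<4n$, and the bound follows from $N^*\ge1$.

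Otherwise, take a connected set $\Gamma$ of $2u$ units that contains the identity. Let $\Gamma_i=x_i\Gamma$, where the $x_i$ are independent and uniform in the ball of radius $r$ around the identity. Geodesics from the identity to the $x_i$ cover at most $u$ units. Extend their union to a connected base $\Gamma_0$ of exactly $u$ units.

All avalanches are connected, (13) holds, and $\pi\le2u/|B_r|\le4n/\mathcal V$. Condition (14) holds whenever $N\le\mathcal V/(128ek^3)$. ∎

### 5.8 A power law and a gap with the same recording

We prove Theorem 4. Let $n$ be the largest power of two not exceeding $M^{\theta/2}$, and let $k=\lceil4/\theta\rceil$. Take a row as the base and $n$ independent uniform columns as the pieces.

A fixed array fails to be $k$-blind with probability at most $M(nN/L)^k\le1/M$. The columns are distinct with probability at least $1-n^2/L\to1$. We can therefore fix distinct columns for which the design's array is $k$-blind with probability at least $1-2/M$. An avalanche with $j\ge1$ pieces then has size $L+j(L-1)\in[jL,2jL]$.

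Let $\alpha$ give mass $(jL)^{1-\tau}$ to each power of two $j$ with $1\le j\le n$. Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $z_0=0$ and $z_i=2^{1-i}n$, $1\le i\le k$. For $0\le j\le2^{-k}n$,
$$\ell_0(j)\ge0,\qquad|\ell_i(j)|\le C_k\,j/n\quad(i\ge1).$$

Fix a small $\vartheta\in(0,2^{-k}]$. Obtain $\beta$ from $\alpha$ by replacing each atom $\alpha(j)\delta_j$ with $j\le\vartheta n$ by $\alpha(j)\sum_i\ell_i(j)\delta_{z_i}$. This preserves the moments of orders $0,\dots,k$. Since $\tau<2$, the mass at each node $z_i$ with $i\ge1$ changes by at most
$$C_k\sum_{j\le\vartheta n}\alpha(j)\frac jn\le C\vartheta^{2-\tau}(nL)^{1-\tau}.$$
For small $\vartheta$ this is less than $\alpha(z_i)$. Hence $\beta$ is nonnegative, and it has no mass on $1\le j\le\vartheta n$.

Finally, add the same component to $\mu_\alpha$ and $\mu_\beta$. For every power of two $t\le M$ outside $(L,nL]$, add uniform translates of a connected set of size $t$, at total rate $t^{1-\tau}$.

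Summing geometric series shows that the first system has $\Lambda(s)$ comparable to $s^{1-\tau}$ for $1\le s\le M/2$. The second has no sizes in $(L,\vartheta nL]$, and $\vartheta nL\ge\frac\vartheta2M^{(1+\theta)/2}$. By Lemma 3, their recordings agree on every $k$-blind array. ∎
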